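# The Price of Unrestricted Delays in Stochastic Bandits Is the Area under the Gap–Delay Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic multi-armed bandits in which each arm has its own unknown delay distribution and feedback carries no timestamp. For each suboptimal arm, draw a rectangle whose height is its gap and whose width is a quantile of its delay. Let $\Gamma$ be the area of the union of these rectangles. We give algorithms whose regret is the usual logarithmic term plus $O(\Gamma)$, for both reward-independent and reward-dependent delays. The delay term contains no logarithm, no factor depending on the number of arms, and nothing about the feedback of the optimal arm. This improves bounds of Lancewicki, Segal, Koren and Mansour (2021) and of Han (2026). For reward-dependent delays we prove a matching lower bound at every profile of gaps (up to $1/4$) and quantiles. It also gives a negative answer to a question of Han.

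## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a learner chooses one of $K$ arms in each of $T$ rounds and competes with the best arm $i^*$. With immediate feedback the optimal regret is of order $\mathcal R_T^{MAB}=\sum_{i\ne i^*}\log(T)/\Delta_i$, where $\Delta_i$ is the gap of arm $i$. In practice outcomes are often reported late or never. How long one waits to learn whether a treatment worked can depend on the treatment, and also on the answer.

Lancewicki et al. (2021) studied this problem with no assumptions on the delay distributions, and bounded the regret through the quantiles $d_i(q)$ of the delay of each arm. For *reward-independent* delays they obtained
$$O\Big(\mathcal R_T^{MAB}/q+\max_{i\in[K]}d_i(q)\Big)\qquad\text{for every }q\in(0,1].$$
For *reward-dependent* delays they obtained
$$O\Big(\mathcal R_T^{MAB}+\log (K)\big(\max_{i\ne i^*}d_i(1-\Delta_i/4)+d_{i^*}(1-\Delta_{\min}/4)\big)\Big).$$
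Their lower bounds multiply the delay by a gap, and they conjectured that the second upper bound should do so too. They also asked whether the optimal arm's delay can be removed from it without summing over the other arms.

Han (2026) achieved these two goals separately. One of Han's bounds has the largest suboptimal quantile times a squared logarithm, with no gap factor. The other has gap factors but sums over the arms.

### 1.1 Our contributions

Given a delay quantile $d_i$ for each suboptimal arm, capped at $T$, define
$$\Gamma=\sum_{t=1}^T\max\{\Delta_i: i\ne i^*,\ d_i\ge t\},$$
where $\max\emptyset=0$. Equivalently, $\Gamma$ is the area of $\bigcup_{i\ne i^*}[0,d_i]\times[0,\Delta_i]$. Write $d_{\max}=\max_{i\ne i^*}d_i$ and $g=\max_{i\ne i^*}\Delta_id_i$. Then
$$g\le\Gamma\le\min\Big\{\Delta_{\max}d_{\max},\ \sum_{i\ne i^*}\Delta_id_i,\ (1+\log T)\,g\Big\},\tag{1}$$
where the last bound holds because the $t$-th term of $\Gamma$ is at most $g/t$.

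**Reward-independent delays:** We obtain regret $O(\mathcal R_T^{MAB}/q+\Gamma)$ with $d_i=d_i(q)$, for all $q$ at once (Theorem 1). The term $\Gamma$ is unavoidable for every shape of the union of rectangles, given enough arms (Theorem 2).

**Reward-dependent delays:** For any fixed $c\in(0,1)$ we obtain regret $O(\mathcal R_T^{MAB}+\Gamma)$ with $d_i=d_i(1-c\Delta_i)$ (Theorem 3). By (1), this one bound supplies the gap factor, avoids the sum over arms, and removes the optimal arm and all logarithms from the delay term. An algorithm with this guarantee cannot improve the delay term by more than a constant factor at any profile of gaps up to $1/4$ and quantiles (Theorem 4).

Han asked whether a delay term $O(g\log K)$ is achievable. It is not: a coefficient of $g$ that does not depend on $T$ must be at least $(K-1)/2$ (Corollary 1).

Both algorithms rest on one idea. Pulls spent on arms that are already estimated accurately *sponsor* extra pulls of the other arms. Either the extra pulls remove future waiting, or the sponsors are themselves suboptimal and the cost can be charged to them.

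**Summary and comparison of bounds:** The table lists additive delay terms up to constants, for fixed $c$. LSKM stands for Lancewicki et al. (2021).

| Setting | Previous work | This paper |
|---|---|---|
| Reward-independent, quantile $q$ | $d_{\max}+d_{i^*}$, or $g\log T\log K$ (LSKM) | $\Gamma$ |
| Reward-dependent | $(d_{\max}+d_{i^*})\log K$ (LSKM); $\min\{d_{\max}\log^2(ed_{\max}),\sum_i\Delta_id_i\}$ (Han) | $\Gamma$ |
| Reward-dependent, equal gaps and quantiles, $i^*$ never reports | $\min\{d\log^2(ed),K\Delta d\}$ (Han) | $\Delta d$ |
| Reward-dependent, lower bound in terms of $g$ | $g\log K$ (Han) | $gK$ |

### 1.2 Related work

Additive delay terms for stochastic bandits go back to Dudík et al. (2011) and Joulani et al. (2013). Vernade et al. (2017) and Gael et al. (2020) treat partially observed rewards, and Pike-Burke et al. (2018) treat aggregated feedback. Wu and Wager (2022) prove quantile bounds for Thompson sampling, which involve the optimal arm's delay. Tang et al. (2024) and Schlisselberg et al. (2025a) study delays determined by the payoff. For delays that do not depend on the arm, Schlisselberg et al. (2025b) obtain the average gap times the largest number of missing observations.

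We use several earlier ideas.

- From Lancewicki et al. we take the completion of missing rewards by $0$ and $1$, and the harmonic-sum analysis of round robin.
- From Han we take confidence bounds computed from the reports arriving in a time window, and the practice of keeping the best bound seen so far. Arrival windows also appear in Pike-Burke et al. Our Theorem 2 is Han's lower-bound construction with general parameters.
- Theorem 1(c) uses the observation of Schlisselberg et al. (2025b) that wider intervals eliminate arms roughly in order of their gaps.

## 2 Problem Setup and Background

We use the model of Lancewicki et al. In round $t$ the learner pulls an arm $a_t\in[K]$. A pair of vectors $r_t\in[0,1]^K$ and $D_t\in\{0,1,\dots,\infty\}^K$ is drawn, i.i.d. across rounds. The *report* $(a_t,r_t(a_t))$ arrives at the end of round $t+D_t(a_t)$, and it reveals neither $t$ nor the delay. Delays are reward-independent if $r_t$ and $D_t$ are independent. In the reward-dependent setting their joint law is arbitrary.

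Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu^*-\mu_i$. We assume $2\le K\le T$ and a unique optimal arm. The regret is $\mathcal R_T=\mathbb E\hat R$, where $\hat R=\sum_t\Delta_{a_t}$. The quantile function is $d_i(q)=\min\{d:\Pr[D_t(i)\le d]\ge q\}$, which may be infinite. We cap the chosen quantiles $d_i$ at $T$. When the cap is active, the statements below about waiting $d_i$ rounds are vacuous.

We write $m_i$ and $n_i$ for the current numbers of pulls and reports of arm $i$. Let $\Lambda=16\log T$ and $\lambda(m)=\sqrt{\Lambda/m}$, with $\lambda(0)=\infty$.

Both algorithms keep an interval $[L_i,U_i]$ for every arm. It starts as $[0,1]$ and is intersected with new confidence intervals after each round. The *active* set is $S=\{j:U_j\ge\max_iL_i\}$, which can only shrink. If it becomes empty, the algorithms play arbitrarily. The *width* of an arm is $w_i=U_i-L_i$ for $i\in S$, and $w_i=0$ for $i\notin S$.

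**Lemma 1.** *If $\mu_i\in[L_i,U_i]$ for all $i$, then $i^*\in S$, and $\Delta_j\le\Delta_i+w_i+w_j$ for all $j\in S$ and $i\in[K]$.*

*Proof.* We have $U_{i^*}\ge\mu^*\ge\max_iL_i$. If $i\in S$, then $\mu_i\le L_i+w_i\le U_j+w_i$. If $i\notin S$, then $\mu_i\le U_i<U_j$. In both cases, conclude with $U_j\le\mu_j+w_j$. ∎

For $x\in\{\frac12,\frac14,\dots\}$ define the *class* $G_x=\{i:x<\Delta_i\le2x\}$ and let $d^x=\max_{i\in G_x}d_i$. Sums over $x$ run over the nonempty classes. Let $H=\sum_{i\ne i^*}1/\Delta_i$.

**Lemma 2.** *We have $\sum_xx\,d^x\le2\Gamma$ and $\sum_x|G_x|/x\le2H$. For $\beta>0$ and $z_i\in[0,\infty]$,*
$$\sum_xx\sum_{i\in[K]}\min\{z_i,\beta/x^2\}\le2\beta H+4\Big(\beta H\sum_{i\ne i^*}\Delta_iz_i\Big)^{1/2}.$$

*Proof.* The rectangles $[0,d^x]\times(x/2,x]$ are disjoint and lie in the union that defines $\Gamma$. The second claim follows from $1/x\le2/\Delta_i$ for $i\in G_x$. It also bounds the contribution of $i^*$ to the third claim by $2\beta H$. For any other arm, splitting at $x=\sqrt{\beta/z_i}$ gives two geometric series of total at most $4\sqrt{\beta z_i}$. Now apply Cauchy–Schwarz. ∎

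## 3 Reward-independent Delays

### 3.1 Sponsored Successive Elimination

Successive Elimination (Even-Dar et al., 2006) pulls all active arms in turn. It therefore keeps pulling bad arms while it waits for the optimal arm to report. Pulling only the least observed arms avoids this, but the learner may then wait out a full delay at each level of accuracy. We let an arm keep its turn in two cases.

Let $\underline n=\min_{i\in S}n_i$, and let
$$W(h)=h|S|+\sum_{i\notin S}\min\{m_i,h\}.$$
An active arm $j$ is *lagging* if $n_j\le3\underline n+\Lambda$. It is *sponsored* if
$$W(m_j+1)\le\frac1{16}\sum_{i:\ i\notin S\text{ or }n_i\ge n_j}m_i.\tag{2}$$

> **Algorithm 1 (Sponsored Successive Elimination).** Keep two pointers, each moving in the cyclic order of $[K]$. In each round:
> 1. Move the first pointer to the next active arm $j$. If $j$ is lagging or sponsored, pull it.
> 2. Otherwise, let $S^-$ be the set of active arms minimizing $\lfloor\log_2(n_i+1)\rfloor$. Move the second pointer to the next arm of $S^-$ and pull that arm.
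> 3. For every arm with $n_i\ge1$, intersect $[L_i,U_i]$ with $[\hat\mu_i-\lambda(n_i),\hat\mu_i+\lambda(n_i)]$, where $\hat\mu_i$ is its average reported reward.

**Theorem 1.** *Under reward-independent delays, Algorithm 1 satisfies the following bounds, with universal constants.*

*(a) For every $q\in(0,1]$, with $d_i=d_i(q)$,*
$$\mathcal R_T\le O\big(\mathcal R_T^{MAB}/q\big)+32\,\Gamma.$$

*(b) For every $\vec q\in(0,1]^K$, with $d_i=d_i(q_i)$,*
$$\mathcal R_T=O\Big(\sum_{i\ne i^*}\frac{\log T}{q_i\Delta_i}+g\log T\log K\Big).$$

*(c) If all arms have the same delay distribution, then $\mathcal R_T=O(\mathcal R_T^{MAB}/q+\overline\Delta\,d(q))$ for every $q$, where $\overline\Delta=\frac1K\sum_i\Delta_i$.*

Part (a) is the new bound. The other parts show that two known types of guarantee are kept. Part (b) is the bound of Phased Successive Elimination (Lancewicki et al., Theorem 3). Part (c) is a quantile version of the average-gap bound of Schlisselberg et al. (2025b).

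*Proof of Theorem 1(a) (sketch).* Fix a class $G_x$, whose arms need $M\approx\log(T)/(qx^2)$ pulls each. At any time, at most $d^x$ pulls beyond these belong to arms of the class that are still inaccurate. So once the class has been pulled often, most of its pulls act as sponsors. They bring every inaccurate arm up to $M$ pulls, and one further wait of $d^x$ rounds finishes the class. An arm of the class that is already accurate can only be sponsored by arms with gap above $x/2$. The factor $1/16$ then limits such pulls to half of the regret. Appendix A.1 has the full proof.

### 3.2 Lower Bound

**Theorem 2.** *Let $1\ge\delta_1>\dots>\delta_k>0$, and let $1\le t_1<\dots<t_k\le T$ be integers. For every algorithm there is an instance with $2^k$ arms and deterministic rewards and delays, whose suboptimal arms have exactly the (gap, delay) pairs $(\delta_\ell,t_\ell)$, with repetitions, such that $\mathcal R_T\ge\Gamma/2$.*

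The case of $\delta_\ell=2^{-\ell}$ and $t_\ell\propto2^\ell$ is due to Han (2026, Theorem 7). The same argument gives the general case (Appendix A.2).

## 4 Reward-dependent Delays

Here the reported rewards can be biased, so the intervals must account for missing reports. Let $X$ and $Y$ be the sums of $r$ and of $1-r$ over a set of reports from arm $i$. We use the interval
$$\big[\,X/m-\lambda(m),\ \ 1-Y/m+\lambda(m)\,\big]\tag{3}$$
in two ways:

- with all reports from $i$ so far, and $m=m_i\ge1$;
- with the reports from $i$ that arrived in the last $m$ rounds, for each integer $m\ge\Lambda$ up to the current time.

After every round, each $[L_i,U_i]$ is intersected with all these intervals. The first kind becomes narrow after the arm has been left alone for a while. The second becomes narrow after the arm has been pulled without interruption. The schedule must produce one of these situations for every bad arm, without knowing the delays.

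Fix $c\in(0,1)$ and set
$$\alpha=\frac{1-c}2,\qquad\gamma=1-\alpha,\qquad\kappa=\frac\alpha{64},\qquad\phi(m)=\frac{3\lambda(m)}\alpha.$$
An active arm is *ready* if $w_i\le\gamma\phi(m_i)$, that is, if its width is about as small as its number of pulls allows.

> **Algorithm 2 (Sponsored Optimism).** Initialize $h=1$, $V=K$, and $s_i=0$ for all $i$. Repeat the following *step* until the horizon ends.
> 1. **Refill.** For each arm $j$ that is ready at the start of the step, pull $j$ until $m_j\ge\lfloor h\rfloor$.
> 2. Test whether
> $$V\le\sum_{i:\ w_i\le3\phi(h)}s_i.\tag{4}$$
> 3. **Raise,** if (4) holds. Let $b=V$, and set $h\leftarrow h+b/|S|$ and $V\leftarrow2b$. Pull the arm that currently has the smallest index in $S$ for $b$ consecutive rounds.
> 4. **Run,** if (4) fails. Choose $a\in\arg\max_iU_i$. Pull $a$ until the length $\rho$ of the run satisfies
> $$\rho>\max\Big\{s_a,\ \kappa\sum_{i:\ U_i\le U_a}s_i\Big\},\tag{5}$$
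> evaluated with the current upper bounds. Then set $s_a\leftarrow s_a+\rho$.

**Theorem 3.** *Let $d_i=d_i(1-c\Delta_i)$ for $i\ne i^*$. Under reward-dependent delays, Algorithm 2 satisfies*
$$\mathcal R_T\le C_c\big(\mathcal R_T^{MAB}+\Gamma\big),$$
*where $C_c$ depends only on $c$ and is bounded by a polynomial in $1/(1-c)$.*

The choice $c=1/4$ gives the quantiles in Theorem 5 of Lancewicki et al. No such result holds at $c=1$, where the minimax regret is linear (Han, 2026, Theorem 6).

*Proof of Theorem 3 (sketch).* Consider a class $G_x$ that has received many pulls in runs. Most of them belong to arms that are already accurate. Through (4), these pulls raise $h$ to the sample size the class needs. Through (5), they make every further run on the class continue until the arm's upper bound is below $\mu^*$. Refills touch only ready arms, so they never disturb an arm that has enough pulls and is waiting for reports. Two waits of $d^x$ rounds then finish the class. Surplus pulls are charged to sponsors with comparable or larger gaps. Appendix B.1 has the full proof.

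Theorem 2 applies in this setting too, but it needs many arms. The next result holds for any number of arms. As usual in instance-dependent lower bounds, its hypothesis excludes algorithms tailored to one profile.

**Theorem 4.** *Fix $c\in(0,1)$ and $C\ge1$, and let $A=\lceil32C/c\rceil$. Suppose an algorithm satisfies $\mathcal R_T\le C(\mathcal R_T^{MAB}+\Gamma)$ on all $K$-armed Bernoulli instances with delays at most $T$. Take any gaps $\Delta_i\in(0,1/4]$ and integers $0\le d_i\le T$, for $i\ne i^*$. Then there is such an instance with these gaps, with $d_i(1-c\Delta_i)=d_i$, and with no delay on the optimal arm, on which*
$$\mathcal R_T\ge\frac{\Gamma}{2+4\log A}-4C\,\mathcal R_T^{MAB}.$$

So Theorem 3 is tight at every such profile where $\Gamma$ exceeds a large constant times $\mathcal R_T^{MAB}$.

**Corollary 1.** *Fix $K$ and $c\in(0,1)$. Suppose that for every $T$ some algorithm guarantees $\mathcal R_T\le C_1\mathcal R_T^{MAB}+C_2\,g$ under reward-dependent delays, where $C_1$ and $C_2$ depend only on $K$ and $c$. Then $C_2\ge(K-1)/2$.*

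Since $\Gamma\le(K-1)g$, the linear order in $K$ is exact. Both results are proved in Appendix B.2.

## 5 Discussion

The area $\Gamma$ bounds the cost of arm-dependent delays in both settings, even if the optimal arm never reports. Several refinements remain open.

Algorithm 2 takes $c$ as input, and we have not optimized $C_c$. Han's algorithms do not need $c$ and have the optimal factor $(1-c)^{-2}$ in the logarithmic term. They also cover tied optimal arms and a weaker, one-sided notion of quantile. We do not obtain these features.

In the reward-independent setting, our bound with $\Gamma$ uses one level $q$ for all arms. It is incomparable with the arm-by-arm bound for Successive Elimination (Lancewicki et al., Eq. (1)), which can be smaller when the optimal arm reports quickly. We do not know the optimal delay term for arm-specific levels $q_i$, or whether Theorem 4 has a reward-independent analogue.

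## Appendix A: Reward-independent Setting

### A.1 Proof of Theorem 1

Fix $\vec q$, with all $q_i=q$ in parts (a) and (c). Let $N_x=64\Lambda/x^2$, and let $M_i=\lceil2N_x/q_i\rceil$ for $i\in G_x$. Write $\bar m_i$ for the final value of $m_i$.

**The good event.** The rewards of an arm, listed in order of arrival, are i.i.d. Indeed, they are independent of the delays, so each can be drawn at the moment it is reported. The delays of an arm, listed in order of pulls, are also i.i.d. We extend both lists by independent copies. By the Hoeffding and Chernoff bounds, the following hold with probability $1-O(1/T)$:

- For all $i$ and $n\le T$, the mean of the first $n$ reported rewards of $i$ is within $\lambda(n)/2$ of $\mu_i$. Each such event fails with probability at most $2T^{-8}$.
- For all $x$ and $i\in G_x$, at least $N_x$ of the first $M_i$ pulls of $i$ have delay at most $d_i(q_i)$. Each such event fails with probability at most $e^{-N_x/4}$.

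The complement contributes $O(1)$ to the regret, so we bound $\hat R$ on this event.

Call any arm *$x$-resolved* if it is inactive or has $n_i\ge N_x$. This property is permanent and implies $w_i\le x/4$. An arm $i\in G_x$ is $x$-resolved once $d_i$ rounds have passed since its $M_i$-th pull. Let $u_i$ be the number of its pulls made before it is $x$-resolved.

**Lemma 3.** $\hat R\le2\sum_{i\ne i^*}\Delta_iu_i$.

*Proof.* Let $j\in G_x$ be active and $x$-resolved. If it were lagging, then $n_{i^*}\ge(N_x-\Lambda)/3\ge N_x/4$, so $w_{i^*}\le x/2$. Lemma 1 would give $\Delta_j\le3x/4$, a contradiction. Every arm of $S^-$ has $n_i\le2\underline n$ and so is lagging. Hence $j$ can only be pulled when it is sponsored.

All arms in the sum in (2) are then $x$-resolved, so their gaps exceed $x/2$ by Lemma 1. That sum is therefore at most $P_x=\sum_{i:\Delta_i>x/2}\bar m_i$.

Let $G'_x$ be the set of arms of $G_x$ that are ever pulled while $x$-resolved. If it is nonempty, choose $j\in G'_x$ with the largest final count $h=\bar m_j$. At the last pull of $j$ we have $W(h)\le P_x/16$. At that time each $i\in G'_x$ contributes at least $\bar m_i$ to $W(h)$, whether or not it is active. So $\sum_{i\in G'_x}\bar m_i\le P_x/16$. Pulls of resolved arms thus cost at most
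$$\sum_x\frac{2xP_x}{16}=\frac18\sum_i\bar m_i\sum_{x<2\Delta_i}x\le\frac{\hat R}2.\qquad∎$$

**Lemma 4.** *Suppose all $q_i=q$. Let $M=\lceil2N_x/q\rceil$ and*
$$Q_x=M\,|\{i:\Delta_i\le3x\}|+\sum_{i:\Delta_i>3x}\min\{\bar m_i+1,M\}.$$
*Then $\sum_{i\in G_x}u_i\le19Q_x+2d^x$.*

*Proof.* We drop $x$ from the notation and write $d=d^x$. At any time, the unresolved arms of $G$ have at most $|G|M+d\le Q+d$ pulls in total. This is because all their pulls after the $M$-th lie in the last $d$ rounds.

Let $Z$ be the total number of pulls of the resolved arms of $G$, and let $t_1$ be the first round that starts with $Z\ge16Q$. Before $t_1$, or overall if there is no such round, $G$ receives at most $17Q+d+1$ pulls.

From $t_1$ on, some arm of $G$ is resolved. By Lemma 1, every active resolved arm then has gap at most $3x$. Let $h$ be the smallest count among all unresolved arms, whether in $G$ or not, with $h=\infty$ if there are none. The value $h$ never decreases. While $h<M$,
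$$S\subseteq S_h:=\{i:\Delta_i\le3x\}\cup\{i:\bar m_i\ge h\},$$
and therefore $W(h+1)\le Q\le Z/16$.

For an unresolved arm $j$, the sum in (2) includes every resolved arm. So each unresolved arm with count $h$ is sponsored, and $h$ increases within $|S_h|$ rounds. Thus $h\ge M$ after at most $\sum_{h=0}^{M-1}|S_h|=Q$ rounds. After $d$ more rounds, all of $G$ is resolved. The total is at most $18Q+2d+1\le19Q+2d$. ∎

**Part (a).** Apply Lemma 2 with $\beta=129\Lambda/q$, $z_i=\bar m_i+1+9\beta/\Delta_i^2$ and $z_{i^*}=\infty$. We have $Q_x\le\sum_i\min\{z_i,\beta/x^2\}$ and $\sum_{i\ne i^*}\Delta_iz_i\le\hat R+10\beta H$. Hence
$$\sum_xxQ_x\le15\beta H+4\sqrt{\beta H\hat R}.\tag{6}$$
Lemmas 2–4 give $\hat R\le76\sum_xxQ_x+16\Gamma$. By (6) and the AM–GM inequality, this is at most $\hat R/2+O(\beta H)+16\Gamma$, which proves (a).

**Part (b).** Let $I_i$ be the window of $d_i$ rounds following the $M_i$-th pull of $i$. Then $u_i$ is at most $M_i$ plus the number of pulls of $i$ in $I_i$.

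Consider a pointer cycling through a shrinking set. Let $k_i$ be the size of the set at the pointer's last visit to $i$ during $I_i$. There are at most $1+d_i/k_i$ such visits. The arm with the $r$-th latest last visit has $k_i\ge r$. So these visits have total gap at most $K+(1+\log K)g$.

This applies once to the first pointer. For the second pointer it applies once for each value of $\lfloor\log_2(\underline n+1)\rfloor$. That value is nondecreasing and takes at most $1+\log_2T$ values, and $S^-$ shrinks while it is constant. Lemma 3 now gives (b).

**Part (c).** Let $D$ have the common delay distribution, and let $\nu_t(i)=\sum_{s<t}\mathbf 1\{a_s=i\}\Pr[D<t-s]$. At the start of round $t$, the count $n_i$ is a sum of indicators whose conditional means sum to $\nu_t(i)$. An indicator $\xi$ with mean $p$ satisfies $\mathbb Ee^{\pm\xi}\le\exp((e^{\pm1}-1)p)$. Apply Markov's inequality to the resulting supermartingales. With probability at least $1-2/T$, for all $i$ and $t$,
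$$(1-1/e)\nu_t(i)-3\log T\le n_i\le(e-1)\nu_t(i)+3\log T.$$
We add this to the good event.

If the pulls of $i$ and $j$ have alternated so far, then $|\nu_t(i)-\nu_t(j)|\le1$ by monotonicity of the distribution function. Consequently
$$n_j\le3n_i+\Lambda.\tag{7}$$
By induction on $t$, all active arms are always lagging and the algorithm is a plain round robin. Moreover, (7) holds at the start of each round for any two arms that were active in the previous round.

At least $K/2$ arms have gap at most $2\overline\Delta$. Consider the first time, if any, that one such arm $j$ is inactive. Then $\mu_j+\lambda(n_j)/2\le U_j<\mu^*$, so $n_j\ge\Lambda/(16\overline\Delta^2)$. For $x\ge64\overline\Delta$ this is at least $4N_x$, so by (7) all arms are $x$-resolved at that time.

For these classes, pulls of unresolved arms therefore occur only while $|S|\ge K/2$. This gives $u_i\le M_i+1+2d(q)/K$. For the classes with $x<64\overline\Delta$ we use Lemma 4. Lemma 3 then yields $\hat R=O(\sum_xxQ_x+\overline\Delta\,d(q))$, and (6) finishes the proof as in (a). ∎

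### A.2 Proof of Theorem 2

For each $\ell$, create $2^{k-\ell}$ arms of type $\ell$, with reward $1-\delta_\ell$ and delay $t_\ell$. Add an optimal arm with reward $1$ and delay $t_k$, and permute the arms uniformly at random.

Let $t_0=0$ and $t\in(t_{\ell-1},t_\ell]$, and condition on the positions of all types below $\ell$. None of the other $2^{k-\ell+1}$ arms can have reported before round $t$, so $a_t$ is independent of their arrangement. Half of them have gap $\delta_\ell$, and the types below $\ell$ have larger gaps. Hence $\mathbb E\Delta_{a_t}\ge\delta_\ell/2$. Summing over $t$ gives average regret at least $\Gamma/2$, so some permutation has at least this regret. ∎

## Appendix B: Reward-dependent Setting

### B.1 Proof of Theorem 3

**Lemma 5.** *With probability $1-O(T^{-3})$, all intervals always contain their means, and the following hold at all times for every $i\ne i^*$.*

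*(i) If $i$ was not pulled in the last $d_i$ rounds, then $U_i-L_i\le\gamma\max\{\Delta_i,\phi(m_i)\}$.*

*(ii) If $i$ was pulled in each of the last $d_i+m$ rounds, where $m\ge\Lambda$, then $U_i-L_i\le\gamma\max\{\Delta_i,\phi(m)\}$.*

*Proof.* For each arm $i$, consider the three functions $f(r,D)=r$, $f(r,D)=1-r$ and $f(r,D)=\mathbf 1\{D\le d_i\}$, omitting the last for $i^*$. Let $\bar f$ be the mean of $f$ under that arm.

By Hoeffding's inequality, the sum of $f$ over the first $m$ pulls of $i$ is within $m\lambda(m)$ of $m\bar f$, except with probability $2T^{-32}$.

For a fixed window $I$ of $m\ge\Lambda$ consecutive rounds, define
$$F_I=\sum_{s=1}^Tf\big(r_s(i),D_s(i)\big)\,\mathbf 1\{s+D_s(i)\in I\}.$$
This sum runs over all rounds, whether or not $i$ was pulled, so its terms are independent and lie in $[0,1]$. For each value of the delay, at most $m$ rounds $s$ land in $I$. Hence $\mathbb EF_I\le m\bar f$ and $\operatorname{Var}F_I\le m$. For the third function, $\mathbb EF_I=m\bar f$ whenever $I$ starts after round $d_i$. By Bernstein's inequality, $|F_I-\mathbb EF_I|\le m\lambda(m)$ except with probability $2e^{-3\Lambda/8}=2T^{-6}$.

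Take a union bound over these $O(T^3)$ events. In both uses of (3), $X$ and $Y$ are partial sums of the sums just considered. Thus $X/m\le\mu_i+\lambda(m)$ and $Y/m\le1-\mu_i+\lambda(m)$, so (3) contains $\mu_i$.

The length of (3) is $1-(X+Y)/m+2\lambda(m)$, and $X+Y$ is the number of reports used. In case (i), take $m=m_i$; the claim is trivial if $m_i=0$. Every pull with delay at most $d_i$ has reported. In case (ii), take $I$ to be the last $m$ rounds. Every nonzero term of $F_I$ for the third function is then an actual report. In both cases $X+Y\ge m(1-c\Delta_i-\lambda(m))$. So the length is at most $c\Delta_i+\alpha\phi(m)$, and $c+\alpha=\gamma$. ∎

We work on this event from now on.

**Notation.** Let $v_j$ start at $1$ and increase together with $h$ in each raise that begins with $j\in S$. At all times
$$V=\sum_jv_j,\qquad v_j\le h,\qquad v_j=h\ \text{ for }j\in S.$$
Let $\bar v_j$ be the final value of $v_j$. Arm $j$ receives at most $\bar v_j$ pulls in refills. Let $\bar s_j$ be its total number of pulls in runs, including a run cut off by the horizon.

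Fix a class $G=G_x$, write $d=d^x$, and set
$$M=\Big\lceil\frac{9\Lambda}{\alpha^2x^2}\Big\rceil,\qquad M'=\Big\lceil\frac{36M}{\alpha^2}\Big\rceil,\qquad\tau=d+M',$$
$$Q=\sum_j\min\{\bar v_j,M'\},\qquad P=\sum_{i:\Delta_i\ge\alpha x/2}\bar s_i.$$
These choices give $\phi(M)\le x$, $3\phi(M)\ge2x$ and $3\phi(M')\le\alpha x/2$.

Call $i\in G$ *resolved* if $w_i\le\gamma\Delta_i$. This property is permanent, and it holds for inactive arms. We use four facts, which follow from Lemma 5 and the definitions.

- **(F1)** A resolved arm has $U_i<\mu^*$. No run starts on an arm with $U_i<\mu^*$.
- **(F2)** After $\tau$ consecutive pulls, an arm of $G$ is resolved and has $U_i\le\mu^*-\alpha x$.
- **(F3)** An arm of $G$ that was not pulled in the last $d$ rounds is resolved or ready. A ready arm of $G$ with $m_i\ge M$ is resolved. In particular, an arm that starts a step unresolved and with $m_i\ge M$ is not refilled in that step.
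- **(F4)** If $h\le M'$, then $V\le Q$.

**Lemma 6 (refills and raises).** *Both $\sum_{j\in G}\bar v_j$ and the number of pulls of $G$ in raises are at most $8(Q+\tau)+2P$.*

*Proof.* Both quantities are at most the value of $V$ after the last raise that begins with $G\cap S\ne\emptyset$. If there is no such raise, they are at most $K\le Q$.

Call a raise *large* if its length $b$ exceeds $Q+\tau$. By (F4), $h>M'$ when a large raise begins. The lengths start at $K\le Q$ and double, so $V\le8(Q+\tau)$ up to the end of the second large raise.

After the first large raise, every arm of $G$ is resolved or ready, by (F2) and (F3). The next refill gives each unresolved one at least $M$ pulls. After the second large raise, all of $G$ is resolved, again by (F2) and (F3).

Suppose a later raise begins with some $j\in G\cap S$. By Lemma 1, every arm $i$ in the sum in (4) satisfies
$$\Delta_i\ge\Delta_j-w_j-w_i\ge\alpha\Delta_j-3\phi(M')\ge\alpha x/2.$$
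So $V\le P$ before that raise, and $V\le2P$ after it. ∎

**Lemma 7 (unresolved arms).** *Every run on an arm of $G$ has length at most $\bar\rho=2\tau+\kappa P$. At the start of every step, the sum of $s_i$ over the unresolved arms of $G$ is at most $|G|M+6\tau$.*

*Proof.* By (5), $s_i$ is less than twice the length of the last completed run of $i$, if there is one. For an unresolved $i\in G$, that length is less than $\tau$ by (F2), so $s_i<2\tau$. By (F1), this applies whenever a run starts on some $a\in G$.

Once that run has lasted $\tau$ rounds, $U_a\le\mu^*-\alpha x$. Every arm in the sum in (5) then has gap at least $\alpha x$, so the sum is at most $P$. This proves the first claim.

For the second claim, the arms with $s_i<M$ contribute at most $|G|M$, and the arm $\min S$ contributes at most $2\tau$. Let $i$ be any other unresolved arm of $G$. It was never pulled in a raise, because $S$ only shrinks and $i$ is active but is not its smallest element. It was not refilled after its last run, by (F3). So its last run contains its last pull. By (F3), this pull lies in the last $d$ rounds.

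The last runs of these arms are disjoint, and they all lie in the last $d+\tau\le2\tau$ rounds. These arms therefore contribute at most $4\tau$. ∎

**Lemma 8 (runs).** $\displaystyle\sum_{i\in G}\bar s_i\le Q+|G|M+(16+1/\kappa)\tau+4\kappa P.$

*Proof.* Let $Z$ be the sum of $s_i$ over the resolved arms of $G$. It never decreases. Call a step *late* if it starts with $Z\ge Q+\tau/\kappa$. Apply Lemma 7 to the last step that is not late. The runs in all steps that are not late then pull $G$ at most
$$Q+\tau/\kappa+|G|M+6\tau+\bar\rho\tag{8}$$
times.

Late steps have two properties.

1. *A run occurs only if $h\ge M$.* Otherwise every resolved arm of $G$ has $w_i\le2x\le3\phi(h)$. Also $V\le Q\le Z$ by (F4), so (4) holds.
2. *A completed run on $a\in G$ ends with $U_a<\mu^*$.* Otherwise, by (F1), every resolved arm of $G$ appears in the sum in (5). Then $\rho>\kappa Z\ge\tau$, and (F2) gives a contradiction. In particular, each arm of $G$ has at most one late run.

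Let $t_1$ be the start of the first late step that contains a run. From then on $h\ge M$. Let $t_2$ be the first start of a step at or after $t_1+d$, and let $t_3$ be the first round after the refill of that step. If one of these times does not exist, the corresponding groups of runs below are empty.

Suppose a run starts at a time $t\ge t_3+d$. We claim that every $j\in G$ other than the current $\min S$ has $U_j<\mu^*$ at that time.

If not, then $j$ is unresolved. It had no run in $[t_1,t)$, by property 2, and it was never pulled in a raise. If it was refilled during $[t_1,t_2)$, it has at least $M$ pulls. If it was not, it is ready at $t_2$ by (F3), and so has at least $M$ pulls at $t_3$. In both cases, (F3) shows that it is not refilled in $[t_3,t)$. So it was not pulled in the last $d$ rounds, and (F3) shows that it is resolved. This contradiction proves the claim.

By the claim and property 2, at most one run on $G$ starts at or after $t_3+d$. Every other late run either belongs to a step starting in $[t_1,t_1+d)$, or itself starts in $[t_3,t_3+d)$. In each of these two groups, all runs but the last lie inside the interval, so the group pulls $G$ at most $d+\bar\rho$ times.

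Late runs therefore contribute at most $2d+3\bar\rho$. Adding (8) and using $d\le\tau$ gives the lemma. ∎

**Summing over the classes.** We restore the index $x$ and define
$$E=\sum_x2x\big(Q_x+|G_x|M_x+\tau_x\big),\qquad R_s=\sum_i\Delta_i\bar s_i,\qquad R_v=\sum_i\Delta_i\bar v_i.$$
Summing a geometric series gives
$$\sum_x2xP_x=\sum_i\bar s_i\sum_{x\le2\Delta_i/\alpha}2x\le\frac8\alpha R_s.$$
Since $\kappa=\alpha/64$, Lemma 8 yields $R_s\le(16+1/\kappa)E+R_s/2$. Hence $R_s=O(E/\alpha)$.

By Lemma 6, both $R_v$ and the regret incurred in raises are at most $8E+16R_s/\alpha$. The regret incurred in refills is at most $R_v$. Thus
$$R_v=O(E/\alpha^2),\qquad\hat R=O(E/\alpha^2).\tag{9}$$

Finally, $M_x\le M'_x\le\beta/x^2$ for some $\beta=O(\Lambda/\alpha^4)$. Lemma 2 with $z_i=\bar v_i$ gives
$$E=O\big(\beta H+\Gamma+\sqrt{\beta HR_v}\big).$$
Substituting (9) and applying AM–GM gives $E=O(\beta H/\alpha^2+\Gamma)$. So
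$$\hat R=O\big(\alpha^{-8}\mathcal R_T^{MAB}+\alpha^{-2}\Gamma\big)$$
on the event of Lemma 5. Its complement contributes $O(1)$ to the expected regret. ∎

### B.2 Proofs of Theorem 4 and Corollary 1

If all $d_i=0$, the theorem is trivial, so assume otherwise.

**Selecting a chain.** We use a greedy covering argument in the style of Vitali's lemma. Start with the suboptimal arms that have $d_i>0$. Select a remaining arm $i$ maximizing $\Delta_id_i$. Delete every remaining $j$ with $d_j<Ad_i$ and $\Delta_j<A\Delta_i$, including $i$ itself. Repeat until no arm remains.

The rectangles of the arms deleted together with $i$ lie in
$$\{(t,y):0\le t\le Ad_i,\ \ 0\le y\le A\Delta_i,\ \ ty\le\Delta_id_i\},$$
which has area $(1+2\log A)\Delta_id_i$. An arm $j$ that is not deleted has $\Delta_jd_j\le\Delta_id_i$. So either $d_j\ge Ad_i$ and $\Delta_j\le\Delta_i/A$, or $\Delta_j\ge A\Delta_i$ and $d_j\le d_i/A$.

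Name the selected arms $1,\dots,k$ in order of increasing $d_i$. Then
$$d_{\ell+1}\ge Ad_\ell,\qquad\Delta_{\ell+1}\le\Delta_\ell/A,\qquad\sum_{\ell=1}^k\Delta_\ell d_\ell\ge\frac\Gamma{1+2\log A}.\tag{10}$$
Put $\epsilon_\ell=\frac14(c/2)^{\ell-1}$. We have $\Delta_\ell\le\epsilon_\ell$ and $\epsilon_{\ell+1}d_{\ell+1}\ge16C\,\epsilon_\ell d_\ell$.

**The instance $\mathcal I$.** The arms are independent. The optimal arm is Bernoulli$(1/2)$ with no delay. A selected arm $\ell$ has
$$(r,D)=\begin{cases}(1,0)&\text{with probability }1/2-\Delta_\ell,\\(0,0)&\text{with probability }1/2-\epsilon_\ell,\\(0,d_\ell)&\text{with probability }\epsilon_\ell+\Delta_\ell.\end{cases}$$
Every other arm $i$ is Bernoulli$(1/2-\Delta_i)$. Independently of its reward, it has delay $d_i$ with probability $c(\Delta_i+\epsilon_k)$, and delay $0$ otherwise.

Each suboptimal arm takes the delay $d_i$ with probability greater than $c\Delta_i$. So $\mathcal I$ has the required gaps and quantiles. Below, $\mathcal R_T^{MAB}$ refers to $\mathcal I$.

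**The alternatives.** Let $\mathcal I_\ell$ be obtained by changing the outcome $(0,d_\ell)$ of arm $\ell$ to $(1,d_\ell)$. Arm $\ell$ becomes optimal, with mean $1/2+\epsilon_\ell$, and every other gap increases by $\epsilon_\ell$. The old optimal arm now has gap $\epsilon_\ell\ge\Delta_\ell$. So the logarithmic term of $\mathcal I_\ell$ is at most $\mathcal R_T^{MAB}$.

In $\mathcal I_\ell$, the relevant quantile of each unselected arm is $0$, because $\epsilon_k\le\epsilon_\ell$. The same holds for each selected arm $j>\ell$, which is delayed with probability at most $2\epsilon_j\le c\epsilon_\ell$. Therefore
$$\Gamma(\mathcal I_\ell)\le\sum_{j<\ell}(\Delta_j+\epsilon_\ell)d_j\le2\sum_{j<\ell}\epsilon_jd_j\le\frac{\epsilon_\ell d_\ell}{4C}.$$

Suppose that $\epsilon_\ell d_\ell\ge4C\,\mathcal R_T^{MAB}$. By hypothesis, the regret on $\mathcal I_\ell$ is then at most $\epsilon_\ell d_\ell/2$. All gaps in $\mathcal I_\ell$ are at least $\epsilon_\ell$. So in expectation, arm $\ell$ is pulled at least $d_\ell/2$ times in the first $d_\ell$ rounds. No changed outcome is reported during these rounds, so the same holds on $\mathcal I$.

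By geometric growth, the remaining indices satisfy $\sum\Delta_\ell d_\ell\le\sum\epsilon_\ell d_\ell\le8C\,\mathcal R_T^{MAB}$. Hence, on $\mathcal I$,
$$\mathcal R_T\ge\frac12\sum_{\ell=1}^k\Delta_\ell d_\ell-4C\,\mathcal R_T^{MAB}.\tag{11}$$
Together with (10), this proves Theorem 4. ∎

**Proof of Corollary 1.** Since $g\le\Gamma$, the hypothesis of Theorem 4 holds with $C=\max\{1,C_1,C_2\}$. For a positive integer $n$, take $\Delta_\ell=A^{-\ell}$ and $d_\ell=A^\ell n$ for $\ell=1,\dots,K-1$, and let $T=A^{K-1}n$.

All $K-1$ suboptimal arms are selected into the chain. Also $g=n$, and $\mathcal R_T^{MAB}=O(\log n)$ as $n\to\infty$. The assumed guarantee and (11) give
$$\frac{(K-1)n}2\le C_2\,n+O(\log n).$$
Divide by $n$ and let $n\to\infty$. ∎
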